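\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tail}{\mathcal{T}}
\newcommand{\Per}{\mathcal{P}}
\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}
\newenvironment*{proof*}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of #1:}}{$\Box$\par\end{trivlist}}

\title{On Stationary Processes \\ with Slowly Diverging Excess Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Let $E(n)$ be the mutual information between two adjacent blocks of
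  length $n$ of a stationary process over a finite alphabet. We prove
  that if $\sum_n E(n)/(n\log^2 n)<\infty$ then the tail
  $\sigma$-field is generated by periodic events. In particular, a
  totally ergodic process that satisfies this condition is a
  K-process. Previously this implication was known for bounded $E(n)$
  and, by a theorem of Blume, for zero entropy rate. The summability
  condition is sharp as a bound on growth. We also prove that an
  ergodic process with an irrational eigenfrequency satisfies
  $\limsup_n E(n)/\log n\ge c$ for an absolute constant $c>0$. An
  example shows that $c$ cannot exceed $1/8$, although parameter
  counting suggests $1/2$. Both theorems come from one inequality,
  which says that when the predictive information is much smaller than
  $\log n$, the forecast of a block is nearly periodic in the position
  of the block, at a suitable time scale.
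\end{abstract}

\section{Introduction}
\label{secIntro}

Excess entropy is the limit of the mutual information $E(n)$ between
two adjacent blocks of length $n$ drawn from a stationary process. It
has been proposed to classify processes by the growth of $E(n)$, with
bounded, logarithmic, and power-law growth standing for increasingly
complex structure \cite{BNT01,CF03}. Such a classification needs
theorems which tell what a given growth rate implies about the
process. Following Travers and Crutchfield \cite{TC11}, D\k{e}bowski
\cite{Debowski14} showed that fast growth implies little, since power
laws are attained by very simple hidden Markov processes. The same
paper exhibits rates below the logarithm, namely $\log^{\beta}n$ for
$0<\beta<1$ and $\log\log n$. They occur for a mixture of periodic
sequences, which remembers just a period and a phase. We will show that
at such rates no stationary process over a finite alphabet can
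permanently remember anything other than periodic events.

Earlier results of this kind concern two extreme cases. If excess
entropy is finite then the tail $\sigma$-field is atomic and the shift
permutes its atoms in finite cycles, see Berbee \cite{Berbee79} and
Bradley \cite{Bradley80} for stronger statements. If the entropy rate
is zero then one can count words. Morse and Hedlund \cite{MH38} proved
that a sequence which is not eventually periodic contains more than $n$
words of length $n$. Blume \cite{Blume97} found the counterpart for
entropy: the block entropy of an aperiodic binary process cannot be
$O(g(\log n))$ for an increasing $g$ with
$\int_1^\infty g(x)x^{-2}dx<\infty$. He also gave examples showing that
the integrability assumption cannot be dropped. Related invariants of
zero entropy systems are surveyed in \cite{KKW20}. We know of no
earlier result of this type which allows both a positive entropy rate
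and unbounded $E(n)$.

A positive entropy rate changes the problem, because noise can conceal
a deterministic signal. Words are then exponentially many, and counting
them says nothing about the signal. One might hope to argue instead
that an aperiodic signal has a continuous phase, and that learning a
real parameter takes $\frac12\log n$ bits \cite{CB90,BNT01}. This fails
too. We will see that noise can reduce the information about the phase
of an irrational rotation to an arbitrarily small multiple of $\log n$.
It can also hide an entire odometer, which is aperiodic, while $E(n)$
diverges as slowly as we wish.

The aim of this paper is to show that odometers are the only exception,
and that Blume's threshold decides the K-property at every entropy
rate. The proof has two main steps. First we find a time scale at which
a single block determines the forecast of its neighborhood. The scale
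comes from a telescoping sum, in the spirit of Tao's entropy decrement
argument \cite{Tao16}. Then we show that the time shifts which nearly
preserve the forecast form, locally, a subgroup of the integers. This
step resembles the arguments which produce subgroups from near equality
in Young's inequality \cite{Fournier77}. The results of these two
papers are not used.

The theorems and three examples are stated in Section
\ref{secResults}. All proofs are collected in Section \ref{secProofs}.

\section{Results}
\label{secResults}

Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary process over a finite
alphabet $\mathbb{X}$. It is realized on $\mathbb{X}^{\mathbb{Z}}$ with
the shift $T$, so that $X_i\circ T=X_{i+1}$. Ergodicity is assumed only
where stated. We write $X_k^l=(X_i)_{k\le i\le l}$ and
$\F=\sigma(X_{\le 0})$, and $\log$ is the binary logarithm. Put
$H(n)=H(X_1^n)$, $h_n=H(n)-H(n-1)$, and $h=\lim_n h_n$. The block
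mutual information and the predictive information are
\begin{align}
  E(n)&:=I(X_{-n+1}^0;X_1^n)=2H(n)-H(2n),
  \\
  R(n)&:=I(X_{\le 0};X_1^n)=H(n)-nh.
\end{align}
Both functions are nondecreasing and $E(n)\le R(n)$.

The permanent memory of the process is its tail $\sigma$-field
$\Tail=\bigcap_k\sigma(X_{\le -k})$. It coincides with the Pinsker
$\sigma$-field, the largest factor of zero entropy. A process with
trivial $\Tail$ is called a K-process, and such a process is mixing of
all orders \cite{CFS82}. An event $A$ is called periodic if $T^{-q}A=A$
for some $q\ge 1$. Let $\Per$ be the $\sigma$-field generated by the
periodic events. The process is totally ergodic if $\Per$ is
trivial. All $\sigma$-fields are considered modulo null sets. Our main
result is the following.

\begin{theorem}
  \label{theoTail}
  If a stationary process over a finite alphabet satisfies
  \begin{align}
    \label{Test}
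    \sum_{n=2}^\infty\frac{E(n)}{n\log^2 n}<\infty
  \end{align}
  then $\Tail=\Per$. In particular, if the process is also totally
  ergodic then it is a K-process.
\end{theorem}

Condition (\ref{Test}) holds, for instance, if
$E(n)=O(\log n/(\log\log n)^{1+\epsilon})$ for some $\epsilon>0$. We
will check that it is equivalent to
\begin{align}
  \label{TestH}
  \sum_{n=2}^\infty\frac{h_n-h}{\log n}<\infty,
\end{align}
whereas finite excess entropy means $\sum_n(h_n-h)<\infty$. In
continuous time the periodic exception disappears.

\begin{corollary}
  \label{corFlow}
  Let $(X_t)_{t\in\mathbb{R}}$ be a real-valued, stochastically
  continuous, stationary ergodic process, and let $E(t)$ be the mutual
  information between its restrictions to $(-t,0]$ and $(0,t]$. If
  $\int_2^\infty E(t)\,dt/(t\log^2t)<\infty$ then the process is
  mixing.
\end{corollary}

For quasiperiodic order we obtain a full logarithm. Write
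$e(x)=\exp(2\pi ix)$, and let $\norm{x}$ be the distance from a real
number $x$ to the nearest integer. We call $\alpha$ an eigenfrequency
if $f\circ T=e(\alpha)f$ for a nonzero $f\in L^2$.

\begin{theorem}
  \label{theoEigen}
  There is an absolute constant $c>0$ such that every stationary
  ergodic process over a finite alphabet with an irrational
  eigenfrequency $\alpha$ satisfies
  \begin{align}
    \label{EigenSup}
    \limsup_{n\to\infty}\frac{E(n)}{\log n}\ge c.
  \end{align}
  If in addition $\norm{q\alpha}\ge aq^{-\omega}$ for some $a>0$,
  $\omega\ge 1$, and all $q\ge 1$ then
  \begin{align}
    \label{EigenInf}
    \liminf_{n\to\infty}\frac{E(n)}{\log n}\ge \frac{c}{\omega}.
  \end{align}
\end{theorem}

Both theorems follow from an inequality about forecasts. Given a block
length $\ell$, put
\begin{align}
  B_t=X_{t+1}^{t+\ell},\qquad
  \nu_t=P(B_t\in\cdot\,|\F),\qquad
  W=\{\ell,\ell+1,...,2\ell-1\}.
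\end{align}
Let $v_t$ be the Euclidean unit vector $(\sqrt{\nu_t(b)})_b$ for
$t\in W$, and let $v_t=0$ for $t\notin W$. The effect of a time shift
$d$ on the forecast is measured by the random variable
\begin{align}
  \label{DefN}
  N(d)=\Big(\frac{1}{\ell}\sum_{t\in\mathbb{Z}}
  \abs{v_{t+d}-v_t}^2\Big)^{1/2}.
\end{align}

\begin{theorem}
  \label{theoForecast}
  There is an absolute constant $C$ such that for every stationary
  process over a finite alphabet and every integer $n\ge 20$ there is a
  block length $\ell\in[5n^5,n^7/4]$ for which
  \begin{align}
    \label{Forecast}
    \mean\Big[\min_{1\le q\le n}\ \max_{1\le j\le n^3}N(jq)^2\Big]
    \le C\,\frac{1+R(n^7)}{\log n}.
  \end{align}
\end{theorem}

Two features of (\ref{Forecast}) matter. The error does not accumulate
over the multiples of the period $q$, which separates periodic
forecasts from almost periodic ones. Moreover, the bound is linear in
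$R$, which leads to the exact condition (\ref{Test}).

Three examples delimit these results. The first one shows that no bound
on growth weaker than (\ref{Test}) yields the K-property, or even
mixing. It is an example of the kind given by Blume \cite{Blume97}, and
we include it so that the claim of sharpness is self-contained. From
now on, $n_k=2^{2^k}$.

\begin{example}[Periods Changed at Random Scales]
  \label{exOne}
  Let $\varphi\ge 1$ be nondecreasing with
  $\sum_n\varphi(n)/(n\log^2n)=\infty$, and put
  $b_k=2^{-k}(\varphi(n_{k-2})-\varphi(n_{k-3}))$. Choose finite sets of
  integers $G_1,G_2,...$ with $\min G_1\ge 10$ and
  $\min G_{J+1}\ge\max G_J+4$, and probability vectors
  $(p_k)_{k\in G_J}$ with $p_k\le\min(b_k,1/J)$.

  Start with $G_0=\{1\}$, $p_1=1$, and the word $w_1=01$ of length
  $l_1=2$. For $J\ge 1$ and $k\in G_J$, take a prime
  $l_k\in[n_k,2n_k]$. To form the word $w_k$, write a run of
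  $\lfloor p_il_k/l_i\rfloor$ copies of $w_i$ for each $i\in G_{J-1}$,
  and pad the result with zeros to length $l_k$. Let $P_k$ be the law
  of the periodic sequence $...w_kw_k...$ with a uniformly random
  phase. The law of the process is the weak limit of
  \begin{align}
    Q_J=\sum_{k\in G_J}p_kP_k.
  \end{align}
\end{example}

\begin{proposition}
  \label{propOne}
  The process of Example \ref{exOne} is well defined and satisfies
  $E(n)\le H(n)=O(\varphi(n))$. It has zero entropy rate, it is weakly
  mixing, and it is not mixing.
\end{proposition}

For an ergodic process, the factor $\Per$ is an odometer, that is, an
inverse limit of finite cyclic rotations. The second example shows that
Theorem \ref{theoTail} cannot say more about this odometer, however
slowly $E(n)$ is allowed to diverge.

\begin{example}[Odometer in White Noise]
  \label{exTwo}
  Let $q_1,q_2,...$ be positive integers, each dividing the next, and
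  let $\theta$ have the Haar distribution on the inverse limit of the
  groups $\mathbb{Z}/q_j\mathbb{Z}$. Take $a_j>0$ with
  $\sum_ja_j\le 1/2$. Given $\theta$, let $X_t\in\{0,1\}$ be
  independent with
  \begin{align}
    P(X_t=1|\theta)=\frac14+\sum_{j}a_j
    \mathbf{1}\{\theta+t\equiv 0 \bmod q_j\}.
  \end{align}
\end{example}

\begin{proposition}
  \label{propTwo}
  The process of Example \ref{exTwo} is ergodic and
  $\Tail=\sigma(\theta)$. For every nondecreasing unbounded
  $\varphi\ge1$, the numbers $a_j$ can be chosen so that
  $E(n)=O(\varphi(n))$.
\end{proposition}

The third example shows that the order $\log n$ in Theorem
\ref{theoEigen} is right, and that the coefficient can be smaller than
the familiar $1/2$.

\begin{example}[Rotation in Fractional Noise]
  \label{exThree}
  Let $0<\gamma<1/2$ and let $(Z_t)_{t\in\mathbb{Z}}$ be the Gaussian
  ARIMA$(0,\gamma,0)$ process. It is stationary, its covariances tend
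  to zero, and its partial autocorrelations are $\gamma/(k-\gamma)$
  for $k\ge1$ \cite{Hosking81}. For an irrational $\alpha$ and an
  independent $\theta$ uniform on $[0,1)$, put
  \begin{align}
    X_t=\mathbf{1}\{(\theta+t\alpha+Z_t)\bmod 1\in[0,1/2)\}.
  \end{align}
\end{example}

\begin{proposition}
  \label{propThree}
  The process of Example \ref{exThree} is totally ergodic and has the
  eigenfrequency $\alpha$. It satisfies
  $I(\theta;X_1^n)\le(\frac12-\gamma)\log n+O(1)$ and
  \begin{align}
    E(n)\le\frac{(1-\gamma)^2}{2}\log n+O(1).
  \end{align}
  Hence the constant in (\ref{EigenSup}) cannot exceed $1/8$.
\end{proposition}

Thus totally ergodic processes over a finite alphabet have two distinct
thresholds. The bound $E(n)=o(\log n)$ forces weak mixing, and
$O(\log n)$ does not. Condition (\ref{Test}) forces the K-property, and
no weaker bound on growth forces mixing. We have not determined the
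best constant in (\ref{EigenSup}). Our proof gives a very small one,
and we leave open whether the true value is $1/8$.

\section{Proofs}
\label{secProofs}

For probability vectors $\mu$ and $\nu$ we use the Hellinger distance
$\rho$, defined by
$\rho(\mu,\nu)^2=\sum_b(\sqrt{\mu(b)}-\sqrt{\nu(b)})^2$. We recall its
standard properties. It is a metric which dominates the total variation
distance. It does not increase when the same stochastic matrix is
applied to both arguments. Its square is jointly convex and is at most
the Kullback--Leibler divergence $D(\mu\|\nu)$.

The first lemma finds a scale at which one block determines the
forecasts of the nearby blocks, by a rule that depends only on their
relative position.

\begin{lemma}
  \label{lemScale}
  For every $n\ge 20$ there are a multiple $\ell$ of $5n^5$ with
  $4\ell\le n^7$ and nonrandom probability vectors $\chi_i(b)$ on
  $\mathbb{X}^\ell$, indexed by $i\in\mathbb{Z}$ and
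  $b\in\mathbb{X}^\ell$, such that
  \begin{align}
    \label{Scale}
    \mean\rho(\nu_s,\chi_{s-t}(B_t))^2\le\frac{36R(n^7)}{\log n}
    \quad\text{for all $s,t\in W$}.
  \end{align}
\end{lemma}
\begin{proof}
  Put $m=n^7$ and
  $J(t,k)=I(X_{\le -t};X_1^k)=I(\F;X_{t+1}^{t+k})$. For $0\le s\le t$
  and $k\le k'$, the chain rule gives
  \begin{align}
    \label{DiffGap}
    J(s,k)-J(t,k)&=I(X_{-t+1}^{-s};X_1^k|X_{\le -t}),
    \\
    \label{DiffLength}
    J(t,k')-J(t,k)&=I(X_{\le -t};X_{k+1}^{k'}|X_1^k)\le R(k')-R(k).
  \end{align}
  In particular, the difference (\ref{DiffGap}) is nonnegative and
  nondecreasing in $k$. Define
  \begin{align*}
    \delta(\ell)=J(\ell,m)-J(4\ell,m)+R(4\ell)-R(\ell).
  \end{align*}
  Consider the lengths $\ell=5n^54^j$ for integers
  $0\le j\le\frac12\log n$. They satisfy $4\ell\le m$, and the sum of
  $\delta(\ell)$ over them telescopes to at most $2R(m)$. We fix one of
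  them for which $\delta:=\delta(\ell)\le 4R(m)/\log n$.

  For $s,t\in[\ell,4\ell]$, both $B_s$ and $B_t$ are parts of
  $X_{\ell+1}^{5\ell}$. Hence (\ref{DiffGap}) and (\ref{DiffLength})
  yield
  \begin{align}
    I(\F;B_s|B_t)&\le J(\ell,4\ell)-J(t,\ell)
    \nonumber\\
    \label{Sufficient}
    &=[J(\ell,4\ell)-J(t,4\ell)]+[J(t,4\ell)-J(t,\ell)]\le\delta.
  \end{align}
  Now let $s,t\in W$ and put $r=t+2\ell\le 4\ell$. The block $B_t$ is a
  part of $X_1^{r-\ell}$, so
  \begin{align}
    \label{Independent}
    I(B_t;B_r|\F)\le I(X_1^{r-\ell};B_r|\F)
    =J(\ell,\ell)-J(r,\ell)\le\delta.
  \end{align}

  Let $\psi_i$ be the stochastic matrix with rows
  $\psi_i(b)=P(B_i\in\cdot\,|B_0=b)$, chosen arbitrarily for blocks $b$
  of probability zero. The expected divergence of
  $P(B_r\in\cdot\,|\F,B_t)$ from $\psi_{2\ell}(B_t)$ is at most
  $\delta$ by (\ref{Sufficient}). Its expected divergence from $\nu_r$
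  is at most $\delta$ by (\ref{Independent}). Therefore
  \begin{align}
    \label{Forward}
    \mean\rho(\nu_r,\psi_{2\ell}(B_t))^2\le 4\delta.
  \end{align}
  Inequality (\ref{Sufficient}) also gives
  $\mean\rho(P(B_s\in\cdot\,|\F,B_r),\psi_{s-r}(B_r))^2\le\delta$.
  Taking the conditional expectations of both arguments given $\F$, we
  obtain by convexity
  \begin{align}
    \label{Backward}
    \mean\rho(\nu_s,\nu_r\psi_{s-r})^2\le\delta.
  \end{align}
  Define $\chi_i(b)=\psi_{2\ell}(b)\psi_{i-2\ell}$. Then
  \begin{align*}
    \rho(\nu_s,\chi_{s-t}(B_t))\le
    \rho(\nu_s,\nu_r\psi_{s-r})+\rho(\nu_r,\psi_{2\ell}(B_t)).
  \end{align*}
  By (\ref{Forward}) and (\ref{Backward}), the second moment of the
  right hand side is at most $9\delta$. This proves (\ref{Scale}).
\end{proof}

The second lemma produces the period. It concerns a fixed sequence of
probability vectors and will be applied to each past separately. Note
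that (\ref{DefN}) implies
\begin{align}
  \label{Seminorm}
  N(-d)=N(d),\qquad N(d+d')\le N(d)+N(d'),\qquad N(d)^2\le 2.
\end{align}

\begin{lemma}
  \label{lemPeriod}
  Let $n$ divide $L$ and let $L$ divide $\ell$. Let $\nu_t$ for
  $t\in W$, $\chi_i(b)$, and $\pi$ be probability vectors on a finite
  set, and define $N$ by (\ref{DefN}). Put
  \begin{align*}
    \epsilon&=\frac{L}{\ell}+\frac{1}{\ell^2}\sum_{s,t\in W}\sum_b
    \nu_t(b)\rho(\nu_s,\chi_{s-t}(b))^2,
    &
    \kappa&=\frac1\ell\sum_{t\in W}D(\nu_t\|\pi).
  \end{align*}
  If $\epsilon\le 2^{-12}$ and $\kappa+1<\frac34\log n$ then there is
  $q\in\{1,...,n\}$ such that $N(jq)\le 8\sqrt\epsilon$ for all
  integers $j\ge1$ with $jq\le L/5$.
\end{lemma}
\begin{proof}
  Divide $W$ into cells of $L$ consecutive integers and consider an
  auxiliary experiment. Draw $\tau$ uniformly from $W$, let $\Gamma$ be
  its cell, and draw $\beta$ from $\nu_\tau$. Next draw $\tau'$ as a
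  conditionally independent copy of $\tau$ given $(\beta,\Gamma)$. Then
  $(\tau',\beta)$ has the same law as $(\tau,\beta)$, and the difference
  $\Delta=\tau'-\tau$ satisfies $\abs{\Delta}<L$.

  \emph{Step 1: The shift by $\Delta$ nearly preserves the forecast.}
  Put
  $a(t,b)=\ell^{-1}\sum_{s\in W}\rho(\nu_s,\chi_{s-t}(b))^2$. If $s$
  and $s+\Delta$ both lie in $W$, we compare $\nu_s$ and
  $\nu_{s+\Delta}$ with the vector
  $\chi_{s-\tau}(\beta)=\chi_{s+\Delta-\tau'}(\beta)$. The other nonzero
  terms in (\ref{DefN}) are equal to $1$ and their number is
  $2\abs{\Delta}$. Thus
  \begin{align*}
    N(\Delta)^2\le 2a(\tau,\beta)+2a(\tau',\beta)+2L/\ell,
  \end{align*}
  and $\mean N(\Delta)^2\le 4\epsilon$. By the Markov inequality, the
  set $A=\{d\in\mathbb{Z}:N(d)\le4\sqrt\epsilon\}$ satisfies
  \begin{align}
    \label{DeltaA}
    P(\Delta\in A)\ge 3/4.
  \end{align}

  \emph{Step 2: The values of $N$ have a gap.} Suppose that $t$ and
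  $t+d$ lie in the same cell. The laws of $\tau'$ given $\tau=t$ and
  given $\tau=t+d$ are the images of $\nu_t$ and $\nu_{t+d}$ under one
  stochastic matrix. Hence
  \begin{align*}
    P(\tau'\in t+d+A|\tau=t)\ge
    P(\tau'\in t+d+A|\tau=t+d)-\rho(\nu_t,\nu_{t+d}).
  \end{align*}
  We sum over all such $t$ and divide by $\ell$. For $\abs{d}\le L$,
  the points $t+d$ omit a fraction $\abs{d}/L$ of $W$. So the
  Cauchy--Schwarz inequality gives
  \begin{align*}
    P(\Delta\in d+A)\ge P(\Delta\in A)-\abs{d}/L-N(d).
  \end{align*}
  If $\abs{d}\le L/5$ and $N(d)\le1/4$, this is at least $3/10$. Then
  $A$ and $d+A$ intersect by (\ref{DeltaA}), so $d$ is a difference of
  two elements of $A$. In view of (\ref{Seminorm}), we have shown that
  \begin{align}
    \label{Gap}
    \abs{d}\le L/5\ \text{ and }\ N(d)\le 1/4
    \quad\Longrightarrow\quad N(d)\le 8\sqrt\epsilon.
  \end{align}

  \emph{Step 3: There is a short approximate period.} We have
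  $I(\tau;\beta|\Gamma)\le I(\tau;\beta)\le\kappa$, whence
  \begin{align*}
    H(\tau'|\tau)\ge H(\tau'|\tau,\beta)=H(\tau|\Gamma,\beta)
    \ge\log L-\kappa.
  \end{align*}
  Suppose that distinct elements of $A$ always differ by more than
  $n$. Given $\tau$, the event $\Delta\in A$ then leaves at most $L/n$
  values for $\tau'$. By (\ref{DeltaA}), this gives
  $H(\tau'|\tau)\le1+\log L-\frac34\log n$, contrary to the assumption
  on $\kappa$. So some $q\in\{1,...,n\}$ is a difference of two
  elements of $A$, and $N(q)\le8\sqrt\epsilon$.

  \emph{Step 4: Errors do not accumulate.} If
  $N((j-1)q)\le8\sqrt\epsilon$ then $N(jq)\le16\sqrt\epsilon\le1/4$.
  For $jq\le L/5$, implication (\ref{Gap}) improves this to
  $N(jq)\le8\sqrt\epsilon$. The claim follows by induction.
\end{proof}

\begin{proof*}{Theorem \ref{theoForecast}}
  Take $\ell$ and $\chi_i(b)$ from Lemma \ref{lemScale}. Let $L=5n^4$
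  and let $\pi$ be the law of $B_0$. The quantities $\epsilon$ and
  $\kappa$ of Lemma \ref{lemPeriod} are now $\F$-measurable random
  variables, and
  \begin{align*}
    \mean\epsilon&\le\frac1n+\frac{36R(n^7)}{\log n},
    &
    \mean\kappa&=\frac1\ell\sum_{t\in W}I(\F;B_t)\le R(n^7).
  \end{align*}
  Almost surely we have
  \begin{align*}
    \min_{1\le q\le n}\ \max_{1\le j\le n^3}N(jq)^2
    \le 2^{13}\epsilon+\frac{8(\kappa+1)}{3\log n}.
  \end{align*}
  Indeed, if the assumptions of Lemma \ref{lemPeriod} hold then the
  left hand side is at most $64\epsilon$. Otherwise the right hand side
  is at least $2$, and (\ref{Seminorm}) applies. Taking expectations
  gives (\ref{Forecast}) with $C=3\cdot10^5$.
\end{proof*}

Next we pass to frequencies. For $a\in\{1,2\}$, define
\begin{align*}
  M_n(a)=\{\lambda\in\mathbb{R}/\mathbb{Z}:
  \norm{q\lambda}\ge an^{-3}\text{ for all $1\le q\le n$}\}.
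\end{align*}
The Fej\'er kernel
$\Phi_\ell(x)=\ell^{-1}\abs{\sum_{t\in W}e(tx)}^2$ has integral $1$ and
is at most $1/(4\ell\norm{x}^2)$. If $\alpha\in M_n(2)$ and
$\norm{\lambda-\alpha}\le n^{-4}$ then $\lambda\in M_n(1)$. So for
$\ell\ge 5n^5$ we have
\begin{align}
  \label{Fejer}
  \int_{M_n(1)}\Phi_\ell(\lambda-\alpha)d\lambda
  \ge1-\frac{n^4}{2\ell}\ge\frac12
  \quad\text{for $\alpha\in M_n(2)$}.
\end{align}

\begin{lemma}
  \label{lemSpectrum}
  Let $n$ and $\ell$ be as in Theorem \ref{theoForecast}, and let $g$
  be a complex function of $X_1^n$ with $\abs{g}\le1$. Put
  $U(\lambda)=\ell^{-1/2}\sum_{t\in W}\mean[g\circ T^t|\F]\,e(-t\lambda)$.
  Then
  \begin{align}
    \label{Spectrum}
    \mean\int_{M_n(1)}\abs{U(\lambda)}^2d\lambda
    \le 4C\,\frac{1+R(n^7)}{\log n}.
  \end{align}
\end{lemma}
\begin{proof}
  Regard $g$ as a function of $B_0$ and put
  $u_t=\sum_bg(b)v_t(b)^2$. This equals $\mean[g\circ T^t|\F]$ for
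  $t\in W$ and zero otherwise. The Cauchy--Schwarz inequality gives
  $\abs{u_{t+d}-u_t}\le2\abs{v_{t+d}-v_t}$. Hence, by the Parseval
  identity,
  \begin{align*}
    \int_0^1\abs{U(\lambda)}^2\abs{1-e(d\lambda)}^2d\lambda\le4N(d)^2.
  \end{align*}
  For $\lambda\in M_n(1)$ and $1\le q\le n$, summing a geometric series
  yields
  \begin{align*}
    \frac{1}{n^3}\sum_{j=1}^{n^3}\abs{1-e(jq\lambda)}^2
    \ge2-\frac{1}{n^3\norm{q\lambda}}\ge1.
  \end{align*}
  Thus $\int_{M_n(1)}\abs{U}^2\le4\max_{1\le j\le n^3}N(jq)^2$ for
  every such $q$, and it remains to use (\ref{Forecast}).
\end{proof}

\begin{lemma}
  \label{lemSeries}
  Conditions (\ref{Test}), (\ref{TestH}), and
  $\sum_k2^{-k}R(n_k)<\infty$ are equivalent.
\end{lemma}
\begin{proof}
  For a nonnegative nondecreasing $F$, grouping the terms shows that
  the three series
  \begin{align}
    \label{Condensation}
    \sum_n\frac{F(n)}{n\log^2n},\qquad
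    \sum_i\frac{F(2^i)}{i^2},\qquad
    \sum_k\frac{F(n_k)}{2^k}
  \end{align}
  converge or diverge together. Since $E(n)=2R(n)-R(2n)$ and
  $R(n)=o(n)$, we have $R(n)=\sum_{j\ge0}2^{-j-1}E(2^jn)$. Consequently,
  \begin{align*}
    \sum_{i\ge1}\frac{E(2^i)}{i^2}\le\sum_{i\ge1}\frac{R(2^i)}{i^2}
    \le\sum_{j\ge0}\frac{(1+j)^2}{2^{j+1}}\sum_{i\ge1}\frac{E(2^i)}{i^2}.
  \end{align*}
  So the series (\ref{Condensation}) converge for $F=E$ exactly when
  they converge for $F=R$. Finally, we substitute
  $R(n)=\sum_{k\le n}(h_k-h)$ into the first series and change the
  order of summation to obtain (\ref{TestH}).
\end{proof}

\begin{proof*}{Theorem \ref{theoTail}}
  If $T^{-q}A=A$ then a cylinder approximation of $A$ can be moved
  arbitrarily far into the past by powers of $T^q$. Hence
  $\Per\subset\Tail$.

  For the converse, let $g$ be a function of $X_1^r$ with
  $\abs{g}\le1$, and put $f=\mean[g|\Tail]$. Let $\mu$ be the spectral
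  measure of $f$, defined by
  $\mean[(f\circ T^t)\bar f]=\int e(t\alpha)\mu(d\alpha)$. Take
  $n\ge\max(r,20)$ and $U$ from Lemma \ref{lemSpectrum}. The
  $\sigma$-field $\Tail$ is shift invariant and contained in $\F$, so
  \begin{align*}
    \mean[U(\lambda)|\Tail]
    =\ell^{-1/2}\sum_{t\in W}(f\circ T^t)\,e(-t\lambda).
  \end{align*}
  The Jensen inequality now gives
  $\mean\abs{U(\lambda)}^2\ge\int\Phi_\ell(\lambda-\alpha)\mu(d\alpha)$.
  Integrating over $M_n(1)$ and using (\ref{Fejer}) and
  (\ref{Spectrum}), we obtain
  \begin{align}
    \label{MinorMass}
    \mu(M_n(2))\le8C\,\frac{1+R(n^7)}{\log n}.
  \end{align}

  Since $n_k^7\le n_{k+3}$, Lemma \ref{lemSeries} shows that the bounds
  (\ref{MinorMass}) are summable along $n=n_k$. By the Borel--Cantelli
  lemma, $\mu$-almost every $\alpha$ lies outside $M_{n_k}(2)$ for all
  large $k$. For such $\alpha$ and $k$ there are integers $p_k$ and
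  $1\le q_k\le n_k$ with $\abs{q_k\alpha-p_k}<2n_k^{-3}$. As
  $n_{k+1}=n_k^2$, we get
  \begin{align*}
    \abs{p_kq_{k+1}-p_{k+1}q_k}
    &\le q_{k+1}\abs{q_k\alpha-p_k}+q_k\abs{q_{k+1}\alpha-p_{k+1}}
    \\
    &\le2n_k^{-1}+2n_k^{-5}<1.
  \end{align*}
  So the fractions $p_k/q_k$ are eventually constant. They converge to
  $\alpha$, which is therefore rational.

  Thus $\mu$ is concentrated on the rationals. It follows that $f$ is
  an orthogonal sum of eigenfunctions, each invariant under a power of
  $T$, and so $f$ is $\Per$-measurable. The shifts of the functions $g$
  span a dense subspace of $L^2$. Hence the shifts of the functions $f$
  span a dense subspace of $L^2(\Tail)$, and $\Tail\subset\Per$.
\end{proof*}

\begin{proof*}{Theorem \ref{theoEigen}}
  Let $f\circ T=e(\alpha)f$. By ergodicity we may assume $\abs{f}=1$.
  Approximate $f$ within $1/10$ in $L^2$ by a cylinder function of
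  modulus at most $1$. Shifting this function and multiplying it by
  powers of $e(\alpha)$, we obtain a function $g$ of $X_1^r$ and a
  function $g'$ of $X_{-r+1}^0$, both within $1/10$ of $f$. Then
  \begin{align}
    \label{Coherent}
    \norm{g'}_2\ge9/10,\qquad
    \norm{g\circ T^t-e(t\alpha)g'}_2\le1/5.
  \end{align}

  Let $n\ge\max(r,20)$ be such that $\alpha\in M_n(2)$, and put
  $m=n^7$. In order to get a bound for $E$ rather than $R$, we pass to
  the stationary Markov process of order $m$ which has the same blocks
  of length $m+1$. For this process (\ref{Coherent}) remains true when
  $0\le t\le m/2$. Since $h_k$ is nonincreasing, the predictive
  information of this process at length $m$ is
  \begin{align*}
    H(m)-mh_{m+1}\le 2H(m)-H(2m)=E(m).
  \end{align*}

  Apply Lemma \ref{lemSpectrum} to the Markov process. Because $g'$ is
  $\F$-measurable, (\ref{Coherent}) gives
  $\norm{\mean[g\circ T^t|\F]-e(t\alpha)g'}_2\le1/5$ for $t\in W$. By
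  the Parseval identity, $U$ is then within $1/5$ of
  $g'\ell^{-1/2}\sum_{t\in W}e(t(\alpha-\lambda))$ in
  $L^2(P\times d\lambda)$. So (\ref{Fejer}) yields
  \begin{align*}
    \Big(\mean\int_{M_n(1)}\abs{U}^2\Big)^{1/2}
    \ge\frac{9}{10\sqrt2}-\frac15>\frac25.
  \end{align*}
  Comparing this with (\ref{Spectrum}), we find
  \begin{align}
    \label{EigenBound}
    E(n^7)\ge\frac{\log n}{25C}-1.
  \end{align}

  Let $q_k$ be the denominators of the continued fraction convergents
  of $\alpha$. For large $k$ they satisfy \cite{Khinchin64}
  \begin{align*}
    \frac{1}{2q_k}<\norm{q_{k-1}\alpha}
    =\min_{1\le q<q_k}\norm{q\alpha}<\frac{1}{q_k}.
  \end{align*}
  Hence $\alpha\in M_n(2)$ for $n=q_k-1$ and all large $k$, and
  (\ref{EigenBound}) gives (\ref{EigenSup}) with $c=1/(175C)$. Under
  the additional assumption we have $q_{k+1}\le q_k^\omega/a$. For
  $(q_k-1)^7\le m<(q_{k+1}-1)^7$ it follows that
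  $\log m\le7\omega\log q_k+O(1)$. Since $E(m)\ge E((q_k-1)^7)$, we
  obtain (\ref{EigenInf}).
\end{proof*}

\begin{proof*}{Corollary \ref{corFlow}}
  The shifts $T_t$ act on a separable space $L^2$ as a strongly
  continuous unitary group, which has countably many
  eigenfrequencies. Choose $s>0$ such that $s\lambda$ is irrational for
  each nonzero eigenfrequency $\lambda$. A function invariant under
  $T_{qs}$ is a sum of eigenfunctions with frequencies in
  $(qs)^{-1}\mathbb{Z}$, so it is constant. Thus $T_s$ is totally
  ergodic.

  Let $Y$ be a finite-valued function of $(X_t)_{-s<t\le0}$. The
  process $(Y\circ T_{is})_{i\in\mathbb{Z}}$ is totally ergodic and its
  block mutual information is at most $E(ns)$. By Theorem
  \ref{theoTail} it is mixing. Cylinder functions of such processes are
  dense in $L^2$, so $T_s$ is mixing. Mixing of the flow follows
  because $\{f\circ T_t:0\le t\le s\}$ is compact for each $f\in L^2$.
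\end{proof*}

It remains to verify the examples.

\begin{proof*}{Proposition \ref{propOne}}
  By (\ref{Condensation}) we have $\sum_k2^{-k}\varphi(n_k)=\infty$.
  Writing $\varphi(n_k)$ as the sum of its increments, we get
  $\sum_kb_k=\infty$. Hence $\sum_k\min(b_k,1/J)=\infty$ for each $J$,
  and the sets $G_J$ and the weights $p_k$ exist.

  Let $\dist_n$ denote the total variation distance between the laws of
  blocks of length $n$. Take $J\ge 1$ and $k\in G_J$. Counting the
  windows that start in complete copies of $w_i$ and stay inside their
  run, we see that on such blocks $P_k$ dominates
  \begin{align*}
    \sum_{i\in G_{J-1}}\Big(p_i-\frac{2l_i+n}{l_k}\Big)_+P_i.
  \end{align*}
  Here $l_i\le n_{k-1}$, so
  \begin{align}
    \label{StepDist}
    \dist_n(P_k,Q_{J-1})\le\frac{3kn_{k-1}}{n_k}\le\frac{1}{n_{k-2}}
    \quad\text{for $n\le n_{k-1}$}.
  \end{align}
  Consequently $Q_J$ and $P_k$ converge weakly to one stationary law
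  $P$, and
  \begin{align}
    \label{LimitDist}
    \dist_n(P,Q_J)\le\frac{2}{n_{k-2}}
    \quad\text{for $k=\min G_{J+1}$ and $n\le n_{k-1}$}.
  \end{align}
  The case $J=0$ shows that $0<P(X_0=1)<1$.

  To bound the entropy for large $n$, choose $K$ with
  $n_{K-3}<n\le n_{K-2}$, and the last $J$ with $\min G_J\le K$. In the
  mixture $Q_J$, replace each $P_k$ having $k\ge K$ by $Q_{J-1}$. This
  gives a mixture $Q'=\sum_{k<K}p'_kP_k$ with $p'_k\le p_k$, where
  indices outside the sets $G_J$ are omitted. By (\ref{StepDist}) and
  (\ref{LimitDist}), $\dist_n(P,Q')\le3/n$. The Fano inequality shows
  that the block entropies of $P$ and $Q'$ differ by at most $4$. The
  entropy of the vector $(p'_k)$ is at most $\sum_kkp'_k$, since
  $\sum_{k\ge1}2^{-k}=1$. Therefore
  \begin{align*}
    H(n)\le4+\sum_{k<K}p_k(k+\log l_k)\le4+2\sum_{k<K}2^kp_k
    \le8+2\varphi(n).
  \end{align*}
  As $p_k\to0$, the middle bound also gives $H(n)=o(\log n)$. In
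  particular, $h=0$.

  Now put $d=\prod_{k\in G_J}l_k$ and $K=\max G_J$, so that
  $d\le n_{K+2}$, and let $J\to\infty$. By (\ref{LimitDist}), the
  distance between $P$ and $Q_J$ on blocks of length $n_{K+3}$ tends to
  zero. Under $Q_J$ the sequence has period $d$. Hence
  $P(X_0\ne X_d)\to0$, and the process is not mixing.

  Finally, fix $q\ge1$ and a cylinder function $g$. For large $J$ and
  $k\in G_J$, the prime $l_k$ divides $d$ but not $q$. So the average
  $d^{-1}\sum_{j=0}^{d-1}g\circ T^{jq}$ equals $\int g\,dP_k$ almost
  surely under $P_k$. This average depends on a block shorter than
  $n_{K+3}$, so it converges to $\int g\,dP$ in $L^1(P)$. By the mean
  ergodic theorem, $T^q$ is ergodic. This excludes rational
  eigenfrequencies other than integers, and Theorem \ref{theoEigen}
  excludes the irrational ones. Thus the process is weakly mixing.
\end{proof*}

\begin{proof*}{Proposition \ref{propTwo}}
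  By the law of large numbers, the averages of $X_t$ over negative
  $t\equiv r\bmod q_j$ converge almost surely to
  \begin{align*}
    \frac14+\sum_{i<j}a_i\mathbf{1}\{\theta+r\equiv0\bmod q_i\}
    +\mathbf{1}\{\theta+r\equiv0\bmod q_j\}\sum_{i\ge j}\frac{a_iq_j}{q_i}.
  \end{align*}
  This is maximal exactly when $r\equiv-\theta\bmod q_j$, so $\theta$
  is $\Tail$-measurable. Conversely, $\Tail\subset\sigma(\theta)$ by the
  Kolmogorov zero-one law applied conditionally on $\theta$. Invariant
  events belong to $\Tail$ and the odometer is ergodic, so the process
  is ergodic.

  Conditional independence gives $E(n)\le I(\theta;X_1^n)$. The
  divergence between Bernoulli laws with parameters
  $p,p'\in[1/4,3/4]$ is at most $8(p-p')^2$. We reveal $\theta$ modulo
  $q_j$ and compare the law of $X_1^n$ given $\theta$ with the law in
  which the terms $a_i$ for $i>j$ are dropped. This yields
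  \begin{align*}
    E(n)\le\log q_j+8n\Big(\sum_{i>j}a_i\Big)^2.
  \end{align*}
  Choose $m_1<m_2<...$ with $\varphi(m_j)\ge\log q_j$, and then choose
  $a_i$ so that $8m_{j+1}(\sum_{i>j}a_i)^2\le1$ for all $j$. For
  $m_j\le n<m_{j+1}$ we obtain $E(n)\le\varphi(n)+1$.
\end{proof*}

\begin{proof*}{Proposition \ref{propThree}}
  The Gaussian process is mixing, so its product with the irrational
  rotation is totally ergodic, and so is the factor $(X_t)$. The $L^2$
  limit $f$ of $n^{-1}\sum_{t=1}^nX_te(-t\alpha)$ satisfies
  $f\circ T=e(\alpha)f$. It is nonzero because
  \begin{align*}
    \mean[fe(-\theta)]=\mean[e(Z_0)]\int_0^{1/2}e(-x)dx\ne0.
  \end{align*}

  Put $V_t=\theta+Z_t$. By data processing and the chain rule, we have
  $I(\theta;X_1^n)\le I(\theta;V_1^n)$ and
  \begin{align}
    \label{Split}
    E(n)\le I(\theta,V_{-n+1}^0;V_1^n)
    =I(\theta;V_1^n)+I(Z_{-n+1}^0;Z_1^n).
  \end{align}
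  Write $a_k=\gamma/(k-\gamma)$. By the Durbin--Levinson recursion, the
  error of the best linear predictor of $Z$ from $k$ preceding values
  has variance $\sigma_k^2=\sigma_0^2\prod_{j\le k}(1-a_j^2)$, which is
  bounded away from zero. The coefficients of this error, as a linear
  form in $Z$, add up to
  $\prod_{j\le k}(1-a_j)\le(k+1)^{-\gamma}$. Let $\Sigma$ be the
  covariance matrix of $Z_1^n$ and let $\mathbf{1}$ be the vector of
  ones. The successive prediction errors are independent, so
  \begin{align*}
    \mathbf{1}^{\top}\Sigma^{-1}\mathbf{1}
    =\sum_{k=0}^{n-1}\sigma_k^{-2}\prod_{j\le k}(1-a_j)^2
    =O(n^{1-2\gamma}).
  \end{align*}
  Since the Gaussian law maximizes entropy for a given covariance,
  \begin{align*}
    I(\theta;V_1^n)
    \le\frac12\log\Big(1+\frac{\mathbf{1}^{\top}\Sigma^{-1}\mathbf{1}}{12}\Big)
    \le\Big(\frac12-\gamma\Big)\log n+O(1).
  \end{align*}
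  The formula for $\sigma_k^2$ also gives
  \begin{align*}
    I(Z_{-n+1}^0;Z_1^n)
    =-\frac12\sum_{j=1}^{2n-1}\min(j,2n-j)\log(1-a_j^2)
    \le\frac{\gamma^2}{2}\log n+O(1).
  \end{align*}
  Substituting both bounds into (\ref{Split}) proves the claim about
  $E(n)$. The coefficient $(1-\gamma)^2/2$ tends to $1/8$ as
  $\gamma\to1/2$.
\end{proof*}

\end{document}
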